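# Sparse observation of a null recurrent diffusion: Wiener tests and limit experiments

Claude

*Autonomous unpublished manuscript*

A one-dimensional diffusion with unit diffusion coefficient and bounded, compactly supported drift is observed on an unbounded deterministic set of times in $[1,\infty)$. We show that the data determine either the whole drift or only its integral, according as a Wiener series of capacities diverges or converges. If the diffusion coefficient is also unknown on a compact interval and the gaps between observations are at least one, there are three such tests. Along the times $i^a$, their critical exponents are $a=2$, $3/2$ and $4/3$. On regular grids in $[0,T]$, the critical steps are $T^{1/2}$, $T^{1/3}$ and $T^{1/4}$. At these steps, under boundedness and compactness conditions and with the more easily identified quantities held fixed, the experiments converge in Le Cam's distance to a Cox process, a mixed normal shift and a mixed Gaussian white noise, respectively.

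*Keywords:* capacity; deficiency distance; diffusion processes; Kakutani dichotomy; mixed Gaussian white noise; skew Brownian motion

## 1. Introduction

### 1.1. Motivation

Delattre and Hoffmann (2002) studied the model

$$X_t=x_0+\int_0^t f(X_u)\,du+W_t,\tag{1}$$

where $W$ is a Brownian motion and the unknown bounded function $f$ vanishes outside $I=[-r,r]$. For drifts of smoothness greater than $1/2$, they proved that a continuous record on $[0,T]$ is asymptotically equivalent to a Gaussian white noise with random level $T^{-1/4}\Lambda^{-1/2}$, where $\Lambda$ is half-normal.

The process spends a time of order $\sqrt T$ in $I$, in bursts whose positions cannot be foreseen. This raises a question. *On which sets of times, fixed in advance, must the process be observed in order to learn $f$, and what is learned if it is observed less often?*

To our knowledge, this has not been considered. For continuous records, equivalence and singularity of one-dimensional diffusions are well understood (Criens and Urusov 2022), and Gaussian approximations are also known in the ergodic case (Dalalyan and Reiß 2006). The nonparametric low-frequency theory of Gobet, Hoffmann and Reiß (2004), Chorowski and Trabs (2016) and Nickl (2024) concerns ergodic processes with fixed or identically distributed gaps. Brutsche, Hahn and Rohde (2026) treat a parametric null recurrent model with fixed or shrinking gaps.

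For growing gaps, the closest statistical work we know is that of Guttorp and Siegel (1985). They give series criteria for estimating the moments of the step distribution of a sparsely observed random walk; see also Konakov, Mammen and Woerner (2014). For a random walk the observed increments are independent, and each of them is informative. In (1), only the steps that come near $I$ are informative, and these form a strongly dependent random set.

On the probabilistic side, Benjamini, Pemantle and Peres (1995, Corollary 3.3), following Lamperti (1963), characterize by a capacity the sets of times along which a recurrent chain returns infinitely often. We use their method. Their criterion does not by itself answer the statistical question, because observations outside $I$ also depend on $f$.

### 1.2. Basic facts for a regular grid

The following heuristic explains the exponents. On large scales, $X$ resembles a skew Brownian motion (Le Gall 1984) with parameter

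$$p(f)=\Big(1+\exp\Big(-2\int f\Big)\Big)^{-1}.$$

For inference on that process, see Lejay, Mordecki and Torres (2014).

Observe $X$ on $[0,T]$ with a large step $\delta$, and let the diffusion coefficient be unknown on $I$ as well. About $\sqrt{T/\delta}$ steps start within distance $\sqrt\delta$ of $I$. Apart from the skewness, such a step reflects the coefficients in three ways.

1. It ends in $I$ with probability of order $\delta^{-1/2}$, and then samples the invariant density.
2. Its law outside $I$ has a relative correction of order $\delta^{-1/2}$, which involves the increment of the scale function across $I$.
3. Its law inside $I$ has a relative correction of order $\delta^{-1/2}$, which involves the whole scale function.

The corresponding squared Hellinger distances have order $\delta^{-k/2}$, for $k=1,2,3$. The $k$th effect should therefore disappear when $\delta$ exceeds $T^{1/(k+1)}$. For irregular sets of times, such a count of expectations can give the wrong answer (Remark 1).

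### 1.3. Results

For model (1), we attach a Wiener series $\mathcal W(S)$ to each set $S\subset[1,\infty)$. If it diverges, $f$ is a function of $(X_t)_{t\in S}$. If it converges, drifts with the same integral generate equivalent laws (Theorem 1). For example, observing at the squares of the primes determines $f$. On classes bounded in $L^1$, the same series bounds the Le Cam distance to skew Brownian motion observed on $S$. The bound has the exact order if $S$ starts late enough and the integral does not identify the members of the class (Theorem 2).

If the diffusion coefficient is unknown on $I$ and the gaps are at least one, each of the three effects has its own Wiener test (Theorem 3). In particular, both coefficients are identifiable along the times $i^a$, $a\ge1$, if and only if $a\le4/3$.

Theorem 4 gives the limit experiments on the three critical regular grids, with the more easily identified quantities held fixed. All three have the mixing variable $\Lambda$ of Delattre and Hoffmann. The last is again a mixed Gaussian white noise, whose signal is now the scale function.

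### 1.4. Organization of the paper

Section 2 defines the model and states the theorems. Section 3 gives an expansion of the transition density (Proposition 1) and deduces estimates for one step. Section 4 contains the capacity estimates. The theorems are proved in Section 5 and Proposition 1 in Section 6. Two short arguments are left to the Appendix.

## 2. Main results

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $H^2\le\|P-Q\|\le\sqrt2H$. Le Cam's distance $\Delta$ is defined with this norm (see Le Cam 1986). Functions equal almost everywhere are identified. The $\mathcal N(0,t)$ density is denoted by $\varphi_t$.

### 2.1. Statistical model

Fix $r>0$ and $x_0\in\mathbb R$. For $\rho\ge1$, let $\Theta(\rho)$ be the set of pairs $\vartheta=(m,s)$ of Borel functions from $\mathbb R$ to $[1/\rho,\rho]$ such that, for some $p\in(0,1)$ and $\bar p=1-p$,

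$$m=1/s=2p\ \text{ on }(r,\infty),\qquad m=1/s=2\bar p\ \text{ on }(-\infty,-r).$$

Let $P^\vartheta$ be the law of the diffusion started at $x_0$ with generator $u\mapsto(u'/s)'/(2m)$. It moves as a Brownian motion outside $I$, and $m$ is its invariant density. Its scale function and the resistance of $I$ are

$$\Phi(x)=\int_{-r}^xs(y)\,dy,\qquad R=\Phi(r).$$

The restriction of $P^\vartheta$ to $\sigma(X_t,\,t\in S)$ is denoted by $P^\vartheta_S$.

Model (1) corresponds to $m=1/s=m_f$, where

$$m_f(x)=2\Big\{\exp\Big(-2\int_{-r}^xf\Big)+\exp\Big(2\int_x^rf\Big)\Big\}^{-1}.$$

In that case $p=p(f)$, we may take $\rho=\exp(2\|f\|_1)$, and we write $P^f_S$.

More generally, let $\sigma$ be bounded away from $0$ and $\infty$ and equal to $1$ outside $I$. The equation $dX=f(X)dt+\sigma(X)dW$ corresponds to $s=1/m_{f/\sigma^2}$ and $m=1/(\sigma^2s)$. Skew Brownian motion corresponds to $m=1/s=2p1_{(0,\infty)}+2\bar p1_{(-\infty,0]}$.

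### 2.2. Unknown drift

For finitely supported positive measures $\mu,\nu$ on the time axis, let $|\mu|$ be the total mass and put

$$U\mu(t)=\int\frac{\mu(du)}{\sqrt{1+|t-u|}},\qquad\mathcal E(\mu,\nu)=\int U\mu\,d\nu,\qquad\mathcal E(\mu)=\mathcal E(\mu,\mu).$$

Taking suprema over such measures carried by $A$, define

$$\operatorname{Cap}(A)=\sup_\mu\{2|\mu|-\mathcal E(\mu)\}=\sup_{\mu\ne0}\frac{|\mu|^2}{\mathcal E(\mu)},\qquad\operatorname{Cap}(\varnothing)=0.$$

The *blocks* of $S\subset[1,\infty)$ are the sets $S_n=S\cap[2^n,2^{n+1})$, and its Wiener series is

$$\mathcal W(S)=\sum_{n\ge0}2^{-n/2}\operatorname{Cap}(S_n).$$

Since the kernel is positive, $\operatorname{Cap}$ and $\mathcal W$ are subadditive.

**Theorem 1.** *Consider model (1), with $f$ ranging over all bounded Borel functions vanishing outside $I$. Let $S\subset[1,\infty)$ be unbounded. There is an estimator based on $(X_t)_{t\in S}$ which equals $\int f$ almost surely, for every $f$. Moreover:*

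(i) *if $\mathcal W(S)=\infty$, there is such an estimator of $f$ itself;*

(ii) *if $\mathcal W(S)<\infty$, then $P^f_S$ and $P^g_S$ are equivalent whenever $\int f=\int g$.*

Now let $\Sigma$ be a set of such drifts which is bounded in $L^1$, for instance one of the Besov balls of Delattre and Hoffmann. Put $\mathbb E^S=(P_S^f)_{f\in\Sigma}$. Let $\mathbb B^S$ be the experiment, also indexed by $f\in\Sigma$, of observing on $S$ a skew Brownian motion with parameter $p(f)$ started at $x_0$.

**Theorem 2.** *There is a constant $C$ such that, for every $S\subset[1,\infty)$,*

$$\Delta(\mathbb E^S,\mathbb B^S)\le C\,(1\wedge\mathcal W(S)).$$

*If $\Sigma$ contains two distinct functions with the same integral, there are $c>0$ and $t_*\ge1$ such that, for every $S\subset[t_*,\infty)$,*

$$\Delta(\mathbb E^S,\mathbb B^S)\ge c\,(1\wedge\mathcal W(S)).$$

*The constants depend only on $r$, $x_0$ and $\Sigma$.*

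### 2.3. Unknown drift and diffusion coefficient

A *design* is a finite or infinite set $S=\{t_1<t_2<\cdots\}$ whose gaps $\delta_i=t_i-t_{i-1}$, with $t_0=0$, are at least $1$. For $k=1,2,3$, set

$$\mathcal W_k(S)=\sum_{n\ge0}2^{-n/2}\max\big\{2|\mu|-\mathcal E(\mu):\ \mu\text{ carried by }S_n,\ \ 0\le\mu\{t_i\}\le\delta_i^{-(k-1)/2}\big\}.\tag{2}$$

Then $\mathcal W_1\ge\mathcal W_2\ge\mathcal W_3$, and $\mathcal W_1=\mathcal W$ (see Section 4).

The *order of contact* of two distinct parameters $\vartheta,\vartheta'$ is

$$k=\begin{cases}0&\text{if }p\ne p',\\1&\text{if }p=p',\ m\ne m',\\2&\text{if }m=m',\ R\ne R',\\3&\text{if }m=m',\ R=R'.\end{cases}$$

In model (1), only the orders $0$ and $1$ occur.

**Theorem 3.** *Let $S$ be an infinite design, and let $\vartheta\ne\vartheta'$ in $\Theta(\rho)$ have order of contact $k$. The laws $P_S^\vartheta$ and $P_S^{\vartheta'}$ are mutually singular if $k=0$, or if $k\ge1$ and $\mathcal W_k(S)=\infty$. Otherwise they are equivalent.*

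The series are easy to evaluate in examples. The following facts are proved in the Appendix.

**Examples.**

(a) If $t_i=i^a$ with $a\ge1$, then $\mathcal W_k(S)=\infty$ if and only if $a\le1+1/k$.

(b) If $S=\{j^2:j\in A\}$ for a set $A$ of positive integers, then $\mathcal W(S)\asymp\sum_{j\in A}1/j$.

(c) If $S=\{\delta,2\delta,\dots,T\}$ with $\delta\ge1$, then $1\wedge\mathcal W(S)\asymp1\wedge(\sqrt T/\delta)$.

(d) If $S=\bigcup_n[2^n,2^n+\ell_n]$ with $1\le\ell_n<2^n$, then $\mathcal W(S)\asymp\sum_n\sqrt{\ell_n/2^n}$.

**Corollary 1.** *Along $t_i=i^a$, two laws $P_S^\vartheta$ are equivalent if the quantities listed below agree, and mutually singular otherwise.*

| Exponent | Quantities |
|---|---|
| $a>2$ | the skewness $p$ |
| $3/2<a\le2$ | the invariant density $m$ |
| $4/3<a\le3/2$ | $m$ and the resistance $R$ |
| $1\le a\le4/3$ | $m$ and $s$, hence both coefficients |

**Remark 1.** Example (d) is taken from Benjamini, Pemantle and Peres (1995). Choose $\ell_n=2^n/n^3$ for $n\ge10$. The path of (1) is then watched continuously for a time of order $T/\log^3T$ before $T$, and the expected time for which it is seen in $I$ is infinite. Nevertheless, only $\int f$ can be learned. By (b), the squares of the primes determine $f$, although there are only $O(\sqrt T/\log T)$ of them before $T$.

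### 2.4. Limit experiments

Fix $k\in\{1,2,3\}$. Let $\Theta_k$ be a subset of $\Theta(\rho)$ on which the first $k$ of the quantities $p$, $m$, $R$ are constant. If $k=1$, assume also that the functions $m$ form a relatively compact subset of $L^1(I)$. This is automatic in model (1) on classes bounded in $L^1$, since the $m_f$ then have uniformly bounded variation.

Let $\tau>0$, and let $\Lambda$ have the law of $|\mathcal N(0,1)|$. In the experiment $\mathbb G_k^\tau$, indexed by $\Theta_k$, we observe $\Lambda$ together with

$$\begin{aligned}
k=1:&\quad\text{a point process on }I\text{ which, given }\Lambda,\text{ is Poisson with intensity }\tau\Lambda m(y)\,dy;\\
k=2:&\quad R+(\iota_p\tau\Lambda)^{-1/2}\xi;\\
k=3:&\quad\Phi(y)\,dy+\big(8p\bar p\,\tau\Lambda m(y)\big)^{-1/2}B(dy),\qquad y\in I.
\end{aligned}$$

Here $\xi$ is standard normal and $B$ is a standard white noise, both independent of $\Lambda$. With $\omega_p(u,v)=2p/(2p-1+e^{2uv})$, the constant $\iota_p$ is

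$$\iota_p=16p^2\bar p^2\int_0^\infty\!\!\int_0^\infty(u+v)^2\varphi_1(u+v)\big\{\bar p^2\omega_p(u,v)+p^2\omega_{\bar p}(u,v)+2p\bar p\big\}\,du\,dv.$$

**Theorem 4.** *Let $S=\{\delta,2\delta,\dots,N\delta\}$ and $T=N\delta$. If $\delta\to\infty$ and $T/\delta^{k+1}\to\tau^2$, then*

$$\Delta\big((P_S^\vartheta)_{\vartheta\in\Theta_k},\ \mathbb G_k^\tau\big)\to0.$$

**Remark 2.** The approximation is global on $\Theta_k$, and for $k=2,3$ it requires no smoothness of $m$ or $s$. It concerns critical steps only. We do not give an approximating experiment when $T/\delta^{k+1}\to\infty$.

## 3. Approximation of the transition density

In this section, constants depend only on $r$ and $\rho$, except in Lemma 2(ii).

Let $q_t(x,y)$ be the transition density with respect to $m(y)dy$, and put $\Pi_t(x,y)=q_t(x,y)m(y)$. We also write $\Pi_t$ for the associated kernel and operator. In the coordinate $\int_0^xm$, the generator is in divergence form and uniformly elliptic. Hence $q$ is jointly continuous, symmetric in $(x,y)$, and satisfies the bounds of Aronson (1967):

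$$ct^{-1/2}e^{-C(x-y)^2/t}\le q_t(x,y)\le Ct^{-1/2}e^{-c(x-y)^2/t},\qquad t>0.\tag{3}$$

In particular,

$$\Pi_t(x,I)\ge c(1+t)^{-1/2},\qquad x\in I,\ t\ge0.\tag{4}$$

Let $\bar x$ be the point of $I$ nearest to $x$, and set

$$z=|x-\bar x|+|y-\bar y|,\qquad\gamma=z/t+t^{-1/2}.$$

The process killed on hitting $I$ has density $q^0_t(x,y)=\{\varphi_t(x-y)-\varphi_t(z)\}/m(y)$ if $x$ and $y$ lie in the same component of $I^c$. Otherwise $q^0_t(x,y)=0$. Thus $q^0$ depends only on $p$. For $x,y\in I$, define

$$b(x,y)=2\bar p\,\Phi(x\wedge y)+2p\{R-\Phi(x\vee y)\}-2p\bar pR-\tfrac12\int_Im.\tag{5}$$

**Proposition 1.** *There is $\gamma_0>0$ such that, uniformly over $\Theta(\rho)$ and $\gamma\le\gamma_0$,*

$$q_t(x,y)=q_t^0(x,y)+\varphi_t(z)\Big\{1+b(\bar x,\bar y)\frac zt+O(\gamma^2)\Big\}.\tag{6}$$

*Moreover, for all $t>0$ and all $x,y$,*

$$|q_t(x,y)-q^0_t(x,y)-\varphi_t(z)|\le Ct^{-1}e^{-cz^2/t}.\tag{7}$$

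The proof is given in Section 6. We record two consequences of (7), valid for $t\ge1$. First, if $\vartheta$ and $\vartheta'$ have the same skewness, then

$$|\Pi_t(x,y)-\Pi_t'(x,y)|\le C\big\{t^{-1}+t^{-1/2}|m(y)-m'(y)|\big\}e^{-c(x^2+y^2)/t}.\tag{8}$$

Second,

$$\sup_y|q_t(x,y)-\varphi_t(y)|\le C\frac{1+|x|}t,\qquad\int|q_t(x,y)-\varphi_t(y)|\,dy\le C\frac{1+|x|}{\sqrt t}.\tag{9}$$

Indeed, $q_t^0(x,\cdot)$ is bounded by $C|x|/t$ and has integral at most $C|x|/\sqrt t$. Also $|z-|y||\le|x|+r$, $\|\varphi_t'\|_\infty\le C/t$ and $\|\varphi_t'\|_1\le C/\sqrt t$.

By (9), $\|\Pi_t(x,\cdot)-\Pi_t(x',\cdot)\|\to0$ as $t\to\infty$. Bounded space–time harmonic functions are therefore constant, and *the tail σ-field of $X$ is trivial*.

The next lemma shows that, once $p$ is fixed, the probability of seeing $X$ in $I$ controls all the information, including that carried by observations outside $I$.

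**Lemma 1.** *Suppose that $p=p'$. For all $t>0$ and all $x$,*

$$\|\Pi_t(x,\cdot)-\Pi_t'(x,\cdot)\|\le C\,\Pi_t(x,I).\tag{10}$$

*For every starting point and every finite set $A\subset(0,\infty)$,*

$$\|P_A^\vartheta-P_A^{\vartheta'}\|\le C\,P^\vartheta(X_t\in I\text{ for some }t\in A).\tag{11}$$

**Proof.** For $x\in I$, the left-hand side of (10) is at most $C(1+t)^{-1/2}$ by (8), and (4) applies. For $x\notin I$, both processes are Brownian motions until they hit $I$. The strong Markov property at that time reduces (10) to the first case.

Let $A=\{t_1<\dots<t_N\}$. Construct the two sampled chains step by step, using a maximal coupling as long as they agree. Let $\zeta$ be the first $i\ge1$ with $X_{t_i}\in I$ in the first chain, with $\zeta=\infty$ if there is none. By (10), the probability that the chains ever differ is at most

$$P(\zeta\le N)+C\sum_{i=1}^NE\big[1_{\{\zeta\ge i\}}\Pi_{t_i-t_{i-1}}(X_{t_{i-1}},I)\big]=(1+C)P(\zeta\le N).\qquad\square$$

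Now let $\vartheta_1,\dots,\vartheta_l\in\Theta(\rho)$ share the first $k$ of the quantities $p,m,R$. Let $\alpha$ be a probability vector on $\{1,\dots,l\}$, and write $\operatorname{Var}_\alpha$ for the variance in the index $j$. Define

$$K_t(x,y)=\prod_j\Pi_{j,t}(x,y)^{\alpha_j},\qquad h_t(x)=1-\int K_t(x,y)\,dy,$$

and

$$J_1=\int_I\Big(\sum_j\alpha_jm_j-\prod_jm_j^{\alpha_j}\Big),\qquad J_2=\frac{\iota_p}2\operatorname{Var}_\alpha(R),\qquad J_3=4p\bar p\int_I\operatorname{Var}_\alpha(\Phi)\,m.$$

When we speak of a *pair*, we take $l=2$ and $\alpha=(1/2,1/2)$. Then $h_t(x)$ is the squared Hellinger distance between the two transition laws. In general, (8) gives

$$0\le h_t(x)\le Ct^{-1/2}e^{-cx^2/t},\qquad t\ge1.\tag{12}$$

**Lemma 2.** (i) *Uniformly over such families and over $t\ge1$,*

$$t^{(k-1)/2}\int h_t(x)m_1(x)\,dx=J_k+O(t^{-1/2}).$$

(ii) *For a pair with order of contact $k\ge1$, there are $c_0,L>0$, depending on the pair, such that*

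$$\int_{|x|\le L\sqrt t}\big(1\wedge t^{k/2}h_t(x)\big)\,dx\ge c_0\sqrt t,\qquad t\ge1.$$

**Proof.** Put $D=\sum_j\alpha_j\Pi_{j,t}-K_t\ge0$, so that $h_t(x)=\int D(x,y)\,dy$.

(i) By (12), we may assume that $t$ is large. Fix a small $\gamma_1\le\gamma_0$. On $\{\gamma>\gamma_1\}$ we have $z\ge ct$. By (8), this region contributes $O(e^{-ct})$ to $\iint D$, and the same is true for the main terms below. We therefore work on $\{\gamma\le\gamma_1\}$.

Put $\omega=\varphi_t(z)/(q_t^0+\varphi_t(z))\in(0,1]$. By (6),

$$q_{j,t}=(q^0_t+\varphi_t(z))(1+\varepsilon_j),\qquad\varepsilon_j=\omega\{b_j(\bar x,\bar y)z/t+O(\gamma^2)\}.$$

Expanding the logarithm about the mean of the $1+\varepsilon_j$ gives

$$\sum_j\alpha_j(1+\varepsilon_j)-\prod_j(1+\varepsilon_j)^{\alpha_j}=\tfrac12\operatorname{Var}_\alpha(\varepsilon)\,(1+O(\gamma)).$$

Hence, at points $y$ where the $m_j(y)$ agree,

$$D=\tfrac12m(y)\,\omega\,\varphi_t(z)\Big\{\frac{z^2}{t^2}\operatorname{Var}_\alpha\big(b(\bar x,\bar y)\big)+O(\gamma^3)\Big\}.\tag{13}$$

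If in addition the $b_j(\bar x,\bar y)$ agree, then $D=O(\gamma^4\varphi_t(z))$.

For fixed $d\ge0$, the integral of $\gamma^d\varphi_t(z)$ is

- $O(t^{(1-d)/2})$ over $I^c\times I^c$;
- $O(t^{-d/2})$ over the mixed regions $I^c\times I$ and $I\times I^c$;
- $O(t^{-(1+d)/2})$ over $I\times I$.

*Case $k=1$.* By (13), the region $y\notin I$ contributes $O(t^{-1/2})$. For $y\in I$,

$$D=\varphi_t(z)\Big\{\sum_j\alpha_jm_j(y)-\prod_jm_j(y)^{\alpha_j}+O(\gamma)\Big\},\tag{14}$$

and $\int\varphi_t(z)m_1(x)\,dx=1+O(t^{-1/2})$. This gives the claim.

*Case $k=2$.* The complement of $I^c\times I^c$ and the error term of (13) contribute $O(t^{-1})$. Up to a common constant, the values of $b$ at $(r,r)$, $(-r,-r)$ and $(-r,r)$ are $2\bar p^2R$, $2p^2R$ and $-2p\bar pR$. Substitute $|x-\bar x|=u\sqrt t$ and $|y-\bar y|=v\sqrt t$. In the corresponding quadrants, $\omega$ equals $\omega_p(u,v)$, $\omega_{\bar p}(u,v)$ and $1$. The main term of (13), multiplied by $m(x)$, thus integrates to $t^{-1/2}J_2$.

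*Case $k=3$.* The $b_j(\bar x,\bar y)$ now agree on $I^c\times I^c$, so this region contributes $O(t^{-3/2})$. So do $I\times I$ and the error term of (13) on the mixed regions. On the mixed regions $\omega=1$ and, up to common constants, $b(r,y)=2\bar p\Phi(y)$ and $b(-r,y)=-2p\Phi(y)$. Each of the two mixed regions therefore contributes

$$\frac12(8p\bar p^2+8\bar pp^2)\int_0^\infty\frac{z^2}{t^2}\varphi_t(z)\,dz\int_I\operatorname{Var}_\alpha(\Phi)\,m=\frac{J_3}{2t}.$$

(ii) Let $x\in[r+\sqrt t,r+2\sqrt t]$. If $k=1$, integrate (14) over $y\in I$. If $k=2$, integrate (13) over $y\in[r+\sqrt t,r+2\sqrt t]$, where $\omega\ge c$. If $k=3$, integrate (13) over $y\in I$. In each case $h_t(x)\ge ct^{-k/2}$ for all $t$ larger than some $t_*$. This proves (ii) for those $t$.

There is no $t>0$ for which $h_t$ vanishes identically. Otherwise $\Pi_{nt}=\Pi_{nt}'$ for all integers $n\ge1$, contradicting the bound just obtained. By (3) and dominated convergence, $h_t(x)$ is jointly continuous. Compactness of $[1,t_*]$ gives (ii) on that interval, after increasing $L$ and decreasing $c_0$. □

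## 4. Capacity estimates

From now on, constants may also depend on $x_0$. We write $P$ for $P^\vartheta$.

Let $S$ be a design, fix $k$, and put $w_i=\delta_i^{-(k-1)/2}$. Let $\mu^n$ attain the $n$th maximum in (2), and write $\mu_i=\mu^n\{t_i\}$ for $t_i\in S_n$. This is a discrete constrained energy problem (compare Dragnev and Saff 1997). Differentiating in $\mu_i$ gives

$$U\mu^n(t_i)\le1\ \text{ if }\mu_i>0,\qquad U\mu^n(t_i)\ge1\ \text{ if }\mu_i<w_i.\tag{15}$$

Thus $\mathcal E(\mu^n)\le|\mu^n|$, the maximum lies between $|\mu^n|$ and $2|\mu^n|$, and

$$\mathcal W_k(S)\asymp\sum_i\mu_it_i^{-1/2}.\tag{16}$$

Without the upper constraint, the same argument applies to any finite set $A$. It gives a maximizer $\mu$ with $U\mu\ge1$ on $A$ and $U\mu=1$ on the support of $\mu$, so that $\mathcal E(\mu)=\operatorname{Cap}(A)$. Its atoms are at most $1$, whence $\mathcal W_1=\mathcal W$.

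Call an index $i$ *regular* if $t_{i-1}\ge t_i/2$, and write $\sum'$ for a sum over regular indices. The remaining $t_i$ grow geometrically, so

$$\sum_{i\text{ not regular}}t_i^{-1/2}\le Ct_1^{-1/2}.\tag{17}$$

The next two lemmas adapt the first-entrance and second-moment arguments of Benjamini, Pemantle and Peres (1995).

**Lemma 3.** *Let $A\subset[2^n,2^{n+1})$ be finite, and let $\mu$ satisfy $U\mu\ge1$ on $A$. Then*

$$P(X_t\in I\text{ for some }t\in A)\le C2^{-n/2}\mathcal E(\mu).$$

*Consequently, this probability is at most $C\mathcal W(A)$ for every finite $A\subset[1,\infty)$.*

**Proof.** Let $\nu$ be the defective law of the first $t\in A$ with $X_t\in I$. By (3) and (4), for $t\in A$,

$$c\sum_{u\le t}\frac{\nu\{u\}}{\sqrt{1+t-u}}\le P(X_t\in I)\le C2^{-n/2}.$$

Integration against $\nu$ gives $\mathcal E(\nu)\le C2^{-n/2}|\nu|$. The function $(1+|t|)^{-1/2}$ is a mixture of the functions $e^{-a|t|}$, so it is positive definite. Hence $|\nu|^2\le\mathcal E(\mu,\nu)^2\le\mathcal E(\mu)\mathcal E(\nu)$, which is the first claim. For the second, use the unconstrained maximizer on each block and sum. □

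**Lemma 4.** *Let $S$ be a design. Let the functions $\psi_i:\mathbb R\to[0,\delta_i^{-1/2}]$ vanish outside $[-L\sqrt{\delta_i},L\sqrt{\delta_i}]$ and satisfy $\int\psi_i\ge c_0>0$. Set*

$$Z=\sum\nolimits'\mu_i\psi_i(X_{t_{i-1}}),\qquad V=\sum\nolimits'\mu_it_i^{-1/2}.$$

*Then $E(1\wedge Z)\ge c(1\wedge V)$, with $c$ depending also on $c_0$ and $L$. If $\mathcal W_k(S)=\infty$, then $Z=\infty$ almost surely.*

**Proof.** We first truncate both sums at a finite index. Put $\xi_i=\psi_i(X_{t_{i-1}})$. For regular $i$ we have $\delta_i\le t_{i-1}$, so (3) gives $E\xi_i\asymp t_i^{-1/2}$. Hence $EZ\asymp V$. For $j\ge i$,

$$E(\xi_j\mid X_{t_{i-1}})\le\min\{\delta_j^{-1/2},\,C(t_{j-1}-t_{i-1})^{-1/2}\}\le\frac C{\sqrt{t_j-t_{i-1}}}\le\frac C{\sqrt{1+t_j-t_i}}.$$

Therefore

$$EZ^2\le C\sum_i{}'\mu_it_i^{-1/2}\sum_{j\ge i}{}'\frac{\mu_j}{\sqrt{1+t_j-t_i}}.$$

Fix $t_i\in S_n$ with $\mu_i>0$, and consider the inner sum. By (15), the block $S_n$ contributes at most $1$. The block $S_{n+1}$ contributes at most the value of $U\mu^{n+1}$ at the leftmost atom of $\mu^{n+1}$, which is at most $1$. In later blocks $t_j-t_i\ge t_j/2$, so these contribute at most $\sqrt2V$. Thus $EZ^2\le CV(1+V)$.

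If $V>0$, the Cauchy–Schwarz inequality gives

$$E(1\wedge Z)\ge E\frac Z{1+Z}\ge\frac{(EZ)^2}{EZ+EZ^2}\ge c(1\wedge V).$$

This bound survives the removal of the truncation.

If $\mathcal W_k(S)=\infty$, then $V=\infty$ by (16) and (17). The Paley–Zygmund inequality, applied to the truncated sums, gives $P(Z=\infty)>0$. Since $\{Z=\infty\}$ is a tail event, it has probability one. □

**Lemma 5.** *Every $S\subset[1,\infty)$ contains a design $S'$ with $\mathcal W(S')\ge\mathcal W(S)/4$. If $\mathcal W(S)=\infty$, then $S'$ can be chosen with gaps tending to infinity.*

**Proof.** Choose one point in each non-empty set $S\cap[j,j+1)$, $j\ge1$. Moving the atoms of a measure to the chosen points preserves the blocks and multiplies the energy by at most $\sqrt3$. The chosen points with $j$ even form a design, as do those with $j$ odd. The first claim follows by subadditivity, since $2\sqrt3<4$.

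Now let a design have infinite Wiener series. This remains true after a bounded part is removed. Split the remainder according to the index modulo $j$. By subadditivity, we find a finite subset $A_j$ with spacings at least $j$ and $\mathcal W(A_j)\ge1$, located as far to the right as we wish. Choose these sets so that $\min A_{j}>2\max A_{j-1}+j$. They occupy distinct blocks, and their union is the required design. □

## 5. Proof of Theorems 1–4

### 5.1. The Hellinger sum

For a pair $\vartheta,\vartheta'$ and a design $S$, put

$$\Gamma=\sum_ih_{\delta_i}(X_{t_{i-1}}).$$

By (3), the two laws of any finite number of observations are equivalent. In this situation the theorem of Kabanov, Liptser and Shiryaev (see Shiryaev 1996, Chapter VII, §6) states that

$$P_S^\vartheta\ll P_S^{\vartheta'}\iff P^\vartheta(\Gamma<\infty)=1,\qquad P_S^\vartheta\perp P_S^{\vartheta'}\iff P^\vartheta(\Gamma=\infty)=1.\tag{18}$$

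We also use the following quantitative form, which is of a standard type and is proved in the Appendix. For a finite design,

$$\tfrac18E^\vartheta(1\wedge\Gamma)\le H^2(P_S^\vartheta,P_S^{\vartheta'})\le\tfrac12(E^\vartheta\Gamma+E^{\vartheta'}\Gamma).\tag{19}$$

Suppose that the order of contact is $k\ge1$. By Lemma 2(ii), the functions

$$\psi_i(x)=\delta_i^{-1/2}\big(1\wedge\delta_i^{k/2}h_{\delta_i}(x)\big)1_{\{|x|\le L\sqrt{\delta_i}\}}$$

satisfy the assumptions of Lemma 4. Since $h_{\delta_i}\ge w_i\psi_i\ge\mu_i\psi_i$, this choice gives

$$\Gamma\ge Z.\tag{20}$$

### 5.2. Proof of Theorem 3

We first show that $p$ can be recovered from any unbounded set $S$. Choose $u_j\in S$ with $u_j\ge4^ju_{j-1}$. By (9) and (3),

$$E\big|P(X_{u_j}>0\mid X_{u_{j-1}})-p\big|\le C2^{-j}.$$

The conditional probabilities therefore converge almost surely to $p$. By the strong law for bounded martingale differences, so does the proportion of positive values among the $X_{u_j}$. This settles the case $k=0$.

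Let $k\ge1$. If $\mathcal W_k(S)=\infty$, then (20), Lemma 4 and (18) give singularity.

Suppose that $\mathcal W_k(S)<\infty$. Let $A$ consist of those $t_i$ for which $\mu_i<w_i$ or $i$ is not regular. By (15) and Lemma 3, the probability that $X_{t_i}\in I$ for some $t_i\in S_n$ with $\mu_i<w_i$ is at most $C2^{-n/2}|\mu^n|$. This is summable in $n$. Together with (3) and (17), it shows that almost surely $X_t\in I$ for only finitely many $t\in A$. By (10) and Lévy's conditional Borel–Cantelli lemma,

$$\sum_{t_i\in A}h_{\delta_i}(X_{t_{i-1}})\le C\sum_{t_i\in A}\Pi_{\delta_i}(X_{t_{i-1}},I)<\infty\qquad\text{almost surely.}$$

If $t_i\notin A$, then $i$ is regular and $\mu_i=w_i$. By (3) and Lemma 2(i),

$$Eh_{\delta_i}(X_{t_{i-1}})\le Ct_{i-1}^{-1/2}w_i\le Ct_i^{-1/2}\mu_i,$$

which is summable by (16). Thus $\Gamma<\infty$ almost surely under $P^\vartheta$, and by symmetry under $P^{\vartheta'}$. Equivalence follows from (18). □

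### 5.3. Proof of Theorem 1

The estimator of $p$ from Section 5.2 yields an estimator of $\int f$.

(i) By Lemma 5, we may assume that $S$ is a design with $\delta_i\to\infty$. For $y\in(-r,r]$, let $M_n(y)$ be the number of $i\le n$ such that

$$|X_{t_{i-1}}|\le\sqrt{\delta_i}\quad\text{and}\quad X_{t_i}\in[-r,y].$$

By (7), uniformly in $|x|\le\sqrt{\delta_i}$,

$$\Pi_{\delta_i}(x,[-r,y])=\varphi_{\delta_i}(x-\bar x)\Big\{\int_{-r}^ym_f+O(\delta_i^{-1/2})\Big\},\qquad\varphi_{\delta_i}(x-\bar x)\ge c\delta_i^{-1/2}.$$

Apply Lemma 4 with $k=1$ and $\psi_i(x)=\delta_i^{-1/2}1_{\{|x|\le\sqrt{\delta_i}\}}$. Since $\mu_i\le1$, the compensator of $M_n(y)$ tends to infinity almost surely. By the conditional Borel–Cantelli lemma, the ratio of $M_n(y)$ to its compensator tends to $1$. Hence, almost surely, for all rational $y\in(-r,r]$,

$$\frac{M_n(y)}{M_n(r)}\to\frac{\int_{-r}^ym_f}{\int_Im_f}.$$

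These limits determine $m_f$ on $I$ up to a factor, and so determine $f=m_f'/(2m_f)$.

(ii) Let $Q^u$ be the law of the process with drift $f$ up to time $u$ and drift $g$ afterwards. By Girsanov's theorem, $Q^u$ is equivalent to $P^g$. Let $A\subset S$ be finite. Condition on the path up to time $u$, apply (11) from the starting point $X_u$, and then use Lemma 3. This gives

$$\|P_A^f-Q_A^u\|\le CP^f\big(X_t\in I\text{ for some }t\in A\cap(u,\infty)\big)\le C\mathcal W(S\cap(u,\infty)).$$

Events depending on finitely many coordinates form a generating algebra, so the same bound holds for $\|P^f_S-Q^u_S\|$. It tends to $0$ as $u\to\infty$. Thus $P_S^f$ is a limit in total variation of laws which are absolutely continuous with respect to $P_S^g$. Hence $P^f_S\ll P^g_S$, and the converse follows by symmetry. □

### 5.4. Proof of Theorem 2

The diffusions (1) with $f\in\Sigma$ and the corresponding skew Brownian motions all belong to one class $\Theta(\rho)$. By (11) and Lemma 3, their laws on any finite subset of $S$, and hence on $S$, are within $C\mathcal W(S)$ in total variation. This proves the upper bound.

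Now take $f\ne g$ in $\Sigma$ with the same integral. They have the same law in $\mathbb B^S$, so

$$2\Delta(\mathbb E^S,\mathbb B^S)\ge\|P^f_S-P^g_S\|.$$

The series $\mathcal W(S)$ is the supremum of $\mathcal W$ over finite subsets of $S$. By Lemma 5, it therefore suffices to bound the right-hand side from below for finite non-empty designs.

The pair has order of contact $1$. By (19), (20) and Lemma 4,

$$\|P^f_S-P^g_S\|\ge c(1\wedge V).$$

Using only the first observation and (9), we also have

$$\|P^f_S-P^g_S\|\ge\frac12(2\pi t_1)^{-1/2}\int_I|m_f-m_g|-\frac C{t_1}\ge ct_1^{-1/2}$$

if $t_1\ge t_*$ and $t_*$ is large enough. Finally, $\mathcal W(S)\le C(V+t_1^{-1/2})$ by (16) and (17). □

### 5.5. Proof of Theorem 4

For experiments with a fixed finite parameter set, convergence in $\Delta$ is equivalent to pointwise convergence of the Hellinger transforms $\alpha\mapsto\int\prod_j(dP_j)^{\alpha_j}$ (Le Cam 1986, Chapter 3).

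Fix $\vartheta_1,\dots,\vartheta_l\in\Theta_k$ and $\alpha$. Write $K=K_\delta$ and $h=h_\delta$, and let $\Pi_t$ and $q_t$ refer to $\vartheta_1$. The Hellinger transform of the sampled diffusion is $K^N1(x_0)$. By the usual formulae for Poisson processes and Gaussian shifts, that of $\mathbb G_k^\tau$ is $Ee^{-\tau J_k\Lambda}$.

Put $\eta=\int hm_1$. The assumptions and Lemma 2(i) give

$$N\asymp\delta^k,\qquad\eta\le C\delta^{-(k-1)/2},\qquad\eta\sqrt{N/\delta}\to\tau J_k.\tag{21}$$

We compare $K$ with the kernel $\tilde K(x,y)=(1-h(x))\Pi_\delta(x,y)$, which has the same total mass.

*Step 1: $\tilde K^N1(x_0)\to Ee^{-\tau J_k\Lambda}$.* We follow the moment method of Darling and Kac (1957). We have

$$\tilde K^N1(x_0)=E^{\vartheta_1}\prod_{i=0}^{N-1}(1-h(X_{i\delta})).$$

Let $a=\sqrt\delta\log\delta$ and $h^*=h1_{[-a,a]}$. By (12), we may omit the factor $i=0$ and replace $h$ by $h^*$, at a cost tending to $0$. The relations (21) also hold for $\int h^*m_1$.

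By (3), $\Pi_{i\delta}h^*\le C(iN)^{-1/2}$ for all $i\ge1$. Since $a/\sqrt T\to0$, (9) shows that, for each $\varepsilon>0$,

$$\sqrt{2\pi iN}\;\Pi_{i\delta}h^*(x)\to\tau J_k\qquad\text{uniformly in }|x|\le a,\ \varepsilon N\le i\le N.$$

The Markov property and convergence of Riemann sums now give, for each $d\ge1$,

$$\sum_{1\le i_1<\dots<i_d<N}E^{\vartheta_1}\prod_{j=1}^dh^*(X_{i_j\delta})\to(\tau J_k)^d\int_{v_j>0,\ \sum v_j<1}\prod_{j=1}^d\frac{dv_j}{\sqrt{2\pi v_j}}=\frac{(\tau J_k)^dE\Lambda^d}{d!}.$$

The uniform bound on $\Pi_{i\delta}h^*$ controls the terms with a gap smaller than $\varepsilon N$. It also bounds the whole left-hand side by $C^dE\Lambda^d/d!$, which is summable in $d$. Expanding the product and passing to the limit proves the claim.

*Step 2: $K^N1(x_0)-\tilde K^N1(x_0)\to0$.* Put $u_j=\tilde K^j1$, so that $0\le u_j\le1$. Iterating $u_j=\Pi_\delta u_{j-1}-h\,\Pi_\delta u_{j-1}$ gives

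$$u_j=1-\sum_{i=0}^{j-1}\Pi_{i\delta}(h\,\Pi_\delta u_{j-1-i}).$$

By (9), $|q_t(y,v)-q_t(0,v)|\le C(1+|y|)/t$. Hence there are constants $c_j$ such that

$$|u_j(y)-c_j|\le h(y)+C(1+|y|)\,\eta\,\delta^{-1}\log N,\qquad j\le N.\tag{22}$$

Next, $|K-\tilde K|(x,y)\le\max_j|\Pi_{j,\delta}-\Pi_{1,\delta}|(x,y)+h(x)\Pi_\delta(x,y)$. By (8), (12) and (3),

$$\int|K-\tilde K|(x,y)\,dx\le C\big\{\delta^{-1/2}e^{-cy^2/\delta}+1_{\{k=1\}}1_I(y)\big\}.\tag{23}$$

The operator $K-\tilde K$ annihilates constants. Multiplying (22) by (23), integrating in $y$, and using (12) and (21), we obtain

$$\int|(K-\tilde K)u_j(x)|\,dx\le C\delta^{-k/2}\log N.$$

Now write

$$K^N1-\tilde K^N1=\sum_{i=0}^{N-1}K^i(K-\tilde K)u_{N-1-i}.$$

At $x_0$, the term $i=0$ is $O(\delta^{-1/2})$ by (8) and (12). For $i\ge1$, the inequality between geometric and arithmetic means, applied to the densities of the first $i$ observations, gives

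$$K^i(x_0,x)\le\sum_j\alpha_j\Pi_{j,i\delta}(x_0,x)\le C(i\delta)^{-1/2}.$$

The remaining terms therefore sum to at most $C\sqrt{N/\delta}\,\delta^{-k/2}\log N=O(\delta^{-1/2}\log\delta)$.

*Step 3: the whole parameter set.* Steps 1 and 2 prove the theorem on each finite subset of $\Theta_k$. We conclude by the usual equicontinuity argument. For a pair in $\Theta_k$, put $d(\vartheta,\vartheta')=J_k^{1/2}$. For $k=1,2,3$, its square equals respectively

$$\tfrac12\int_I(\sqrt m-\sqrt{m'})^2,\qquad\tfrac18\iota_p(R-R')^2,\qquad p\bar p\int_I(\Phi-\Phi')^2m.$$

The set $\Theta_k$ is totally bounded for $d$. This holds by assumption if $k=1$, because $R$ is bounded if $k=2$, and by the Arzelà–Ascoli theorem if $k=3$.

By (19), (12), (3) and Lemma 2(i), uniformly over pairs,

$$H^2(P_S^\vartheta,P_S^{\vartheta'})\le C\{d(\vartheta,\vartheta')^2+\delta^{-1/2}\}.$$

In $\mathbb G_k^\tau$, the squared Hellinger distance is $1-Ee^{-\tau\Lambda d^2}\le\tau d^2$. Take a finite $\varepsilon$-net of $\Theta_k$. Randomizations which are asymptotically exact on the net, in either direction, then have error at most $C\varepsilon+o(1)$ on all of $\Theta_k$. Since $\varepsilon$ is arbitrary, the proof is complete. □

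## 6. Proof of Proposition 1

We expand the resolvent at the bottom of the spectrum, a classical route to large-time asymptotics (see, for example, Murata 1985). We then invert along a line passing near the saddle point, which keeps the exact Gaussian factor in the error term.

### 6.1. The resolvent

The density has a spectral representation $q_t(x,y)=\int_0^\infty e^{-\lambda t}\nu_{xy}(d\lambda)$, with $2|\nu_{xy}|\le\nu_{xx}+\nu_{yy}$ (Itô and McKean 1965, §4.11). For $\operatorname{Re}\kappa>0$, put

$$G_\kappa(x,y)=\int_0^\infty\frac{\nu_{xy}(d\lambda)}{\lambda+\kappa^2/2}.$$

For real $\kappa$, this is $\int_0^\infty e^{-\kappa^2t/2}q_t(x,y)\,dt$. In particular, $G_1(x,x)\le C$ by (3). Since

$$|\kappa^2+2\lambda|=|\kappa+\mathrm i\sqrt{2\lambda}|\,|\kappa-\mathrm i\sqrt{2\lambda}|\ge(\operatorname{Re}\kappa)^2,$$

we have $(1+2\lambda)/|\kappa^2+2\lambda|\le1+|1-\kappa^2|/(\operatorname{Re}\kappa)^2$. Thus $G_\kappa$ is analytic in the right half-plane, and

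$$|G_\kappa(x,y)|\le C\frac{1+|\kappa|^2}{(\operatorname{Re}\kappa)^2}.\tag{24}$$

Let $G^0_\kappa$ be the corresponding transform of $q^0$. The strong Markov property at the hitting time of $I$, together with symmetry, gives

$$G_\kappa(x,y)=G^0_\kappa(x,y)+e^{-\kappa z}G_\kappa(\bar x,\bar y).\tag{25}$$

This holds first for real $\kappa$, and then by analytic continuation.

Let $u_\pm$ be the solutions of $(u'/s)'=\kappa^2mu$ with $u_+(y)=e^{-\kappa(y-r)}$ for $y\ge r$ and $u_-(y)=e^{\kappa(y+r)}$ for $y\le-r$. For $\kappa>0$,

$$G_\kappa(x,y)=\frac{2u_-(x\wedge y)u_+(x\vee y)}{\Omega(\kappa)},\qquad\Omega(\kappa)=\frac{u_+u_-'-u_-u_+'}s.$$

On $I$, the pairs $(u_\pm,u_\pm'/s)$ solve linear Volterra equations. They are entire in $\kappa$ and bounded for $|\kappa|\le1$, uniformly over $\Theta(\rho)$. Their first iterates give, for $y\in I$,

$$u_-(y)=1+2\bar p\kappa\Phi(y)+O(|\kappa|^2),\qquad u_+(y)=1+2p\kappa(R-\Phi(y))+O(|\kappa|^2),$$

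$$(u_+'/s)(-r)=-2p\kappa-\kappa^2\int_Im+O(|\kappa|^3).$$

Evaluating the Wronskian at $-r$, we find

$$\Omega(\kappa)=2\kappa\Big\{1+\kappa\Big(2p\bar pR+\tfrac12\int_Im\Big)+O(|\kappa|^2)\Big\}.$$

Consequently, $F(\kappa)=\kappa G_\kappa(\bar x,\bar y)$ extends analytically to a disc $|\kappa|\le\kappa_0$, where $\kappa_0\le1$ depends only on $r$ and $\rho$. On this disc, with $b$ as in (5),

$$F(\kappa)=1+b(\bar x,\bar y)\kappa+O(|\kappa|^2).\tag{26}$$

### 6.2. Conclusion of the proof

For $\lambda\ge0$ and $\gamma>0$, Cauchy's formula on the parabola traced by $\kappa^2/2$ gives

$$e^{-\lambda t}=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\kappa=\gamma}\frac{e^{\kappa^2t/2}\,\kappa\,d\kappa}{\lambda+\kappa^2/2}.$$

We also have, for real $v$,

$$\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\kappa=\gamma}e^{\kappa^2t/2-\kappa v}\,d\kappa=\varphi_t(v).\tag{27}$$

Where it is not zero, $\kappa G^0_\kappa(x,y)$ equals $(e^{-\kappa|x-y|}-e^{-\kappa z})/m(y)$. Fubini's theorem, (25) and (27) therefore yield

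$$q_t(x,y)-q_t^0(x,y)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\kappa=\gamma}e^{\kappa^2t/2-\kappa z}F(\kappa)\,d\kappa.$$

By (27) and its derivative in $v$, the terms $1+b\kappa$ of (26) contribute $\varphi_t(z)(1+bz/t)$.

To bound the remainder, take $\gamma=z/t+t^{-1/2}$ and assume that $\gamma\le\gamma_0:=\kappa_0/2$. For $\kappa=\gamma+\mathrm i\xi$,

$$|e^{\kappa^2t/2-\kappa z}|=\exp\Big(\frac12-\frac{z^2}{2t}-\frac{\xi^2t}2\Big).$$

If $|\xi|\le\kappa_0/2$, then $|F-1-b\kappa|\le C(\gamma^2+\xi^2)$ by (26). If $|\xi|>\kappa_0/2$, then $|F-1-b\kappa|\le Ct|\xi|^3$ by (24), since $\gamma^2\ge1/t$. The remainder is thus at most

$$Ct^{-1/2}e^{-z^2/(2t)}(\gamma^2+t^{-1})\le C\gamma^2\varphi_t(z).$$

This proves (6), and also (7) when $\gamma\le\gamma_0$.

For the remaining case, we claim that for all $t,x,y$,

$$0\le q_t(x,y)-q^0_t(x,y)\le Ct^{-1/2}e^{-cz^2/t}.\tag{28}$$

This follows from (3) if $z\le\sqrt t$. It also follows from (3) if $x$ and $y$ are not in the same component of $I^c$, since then $|x-y|\ge z$. Otherwise we may assume by symmetry that $|y-\bar y|\ge z/2$. Decomposing at the hitting time of $I$ gives

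$$q_t(x,y)-q_t^0(x,y)\le\sup_{u\le t}q_u(\bar y,y)\le Cz^{-1}e^{-cz^2/t},$$

and (28) follows because $z>\sqrt t$.

If $\gamma>\gamma_0$, then (28) bounds the left-hand side of (7) by $C\gamma t^{-1/2}e^{-cz^2/t}$. Since $\gamma=t^{-1/2}(1+z/\sqrt t)$, decreasing $c$ gives (7). □

## Appendix

### A.1. Proof of (19)

Let the design have $N$ points, and put $Q=(P^\vartheta+P^{\vartheta'})/2$ and $h_i=h_{\delta_i}(X_{t_{i-1}})$. Let $Y_i$ be the geometric mean of the densities of the two laws with respect to $Q$ on $\mathcal F_i=\sigma(X_{t_1},\dots,X_{t_i})$. Then

$$Y_0=1,\qquad0\le Y_i\le1,\qquad E_Q(Y_i\mid\mathcal F_{i-1})=Y_{i-1}(1-h_i).$$

Hence $H^2=1-E_QY_N=E_Q\sum_iY_{i-1}h_i\le E_Q\Gamma$, which is the upper bound.

Let $\zeta$ be the first $i$ with $Y_i<1/2$, with $\zeta=\infty$ if there is none. Then

$$H^2\ge1-E_QY_{\zeta\wedge N}\ge\frac12\max\Big\{Q(\zeta\le N),\ E_Q\sum_{i\le\zeta\wedge N}h_i\Big\}.$$

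It follows that $E_Q(1\wedge\Gamma)\le4H^2$. Since $P^\vartheta\le2Q$, this gives the lower bound. □

### A.2. Verification of the examples

By (16), $\mathcal W_k(S)\le C\sum_iw_it_i^{-1/2}$ for every design. Conversely, suppose that $0\le\nu_i\le Cw_i$, and that the restriction of $\nu$ to each block has potential at most $C$ on that block. Using a small multiple of $\nu$ in (2) gives $\mathcal W_k(S)\ge c\sum_i\nu_it_i^{-1/2}$.

(a) Here $w_it_i^{-1/2}\asymp i^{-(ak-k+1)/2}$, which is summable if $a>1+1/k$. If $a\le1+1/k$, take $\nu_i=i^{a/2-1}\le Cw_i$. In a block whose indices have order $M$, the potential is at most

$$CM^{a/2-1}\Big(1+\sum_{1\le j\le CM}(jM^{a-1})^{-1/2}\Big)\le C,$$

because $a\le2$. Hence $\mathcal W_k(S)\ge c\sum_i1/i=\infty$.

(b) Restrict the measure of (a), with $a=2$ and $k=1$, to $S$.

(c) Let $N=T/\delta$. The upper bound is $C\sum_{i\le N}(i\delta)^{-1/2}\le C\sqrt T/\delta$. For the lower bound, the counting measure on the first $N'=N\wedge\lfloor\delta\rfloor$ points has potential at most $1+4\sqrt{N'/\delta}\le5$ on $S$. Thus $\mathcal W(S)\ge c\sqrt{N'/\delta}$.

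(d) Every probability measure on an interval of length $\ell\ge1$ has energy at least $(1+\ell)^{-1/2}$. The uniform measure on its integer points has energy at most $C\ell^{-1/2}$. The capacity of the interval therefore has order $\sqrt\ell$. □
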